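\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.6in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}

\def\>{\rangle}
\def\<{\langle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\odd}{\mathrm{odd}}

\begin{document}
\title{Learning quantum graph states with adaptive product measurements needs a number of copies nearly quadratic in the degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many copies $N$ are needed to learn an $n$-qubit graph state of degree $d\le\sqrt n$ without entangling measurements.
Ouyang and Tomamichel showed that $N=O(d^2\log n)$ suffices.
This is known to be optimal for nonadaptive Pauli measurements when $d^3\log n\le n$, but the best bound for adaptive learners has been $\Omega(d\log n)$.
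We prove that every separable measurement, and hence every adaptive protocol of single-qubit measurements, needs $N=\Omega(d^2\log n/\log^5 d)$.
For adaptive Pauli measurements we obtain $N=\Omega(d^2\log n/\log d)$.
The proof shows that almost all $d$-regular graph states have geometric entanglement $n-O(n\log^5 d/d)$.
Under depolarizing noise of fixed strength $0<p\le 1/2$, we show that the number of copies needed with adaptively chosen product bases is of order $(1-4p/3)^{-2d}d^2\log n$, up to one factor of $\log d$.
\end{abstract}

\section{Introduction}
The cost of learning a quantum state depends both on what is promised about the state and on the measurements available.
An arbitrary pure state of $n$ qubits takes exponentially many copies to learn \cite{haah}, while a stabilizer state takes $O(n)$ copies with Bell measurements on pairs of copies \cite{montanaro}.
Nonadaptive measurements on single copies raise the latter cost to $\Omega(n^2)$ \cite{abdy}.
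Bittel et al.\ recently showed that adaptivity removes this penalty, provided that a measurement may entangle the qubits within a copy \cite{bittel}.

Graph states \cite{hein} of degree $d$ show a similar gap.
Bell measurements learn them from $O(d\log n)$ copies \cite{ms}.
Ouyang and Tomamichel \cite{ot} learned them from $O(d^2\log n)$ copies by measuring each qubit in the $X$ or $Z$ basis, and proved a converse of $\Omega(d\log n)$ for arbitrary measurements.
They asked whether their algorithm is optimal among product measurements, and whether an adaptive algorithm can do better.

The closest work on these questions is that of De Francesco \cite{df}.
He proved that \emph{nonadaptive Pauli} measurements need $\Omega(d^2\log n)$ copies when $d^3\log n\le n$.
He also showed that adaptivity saves almost a factor of $d$ on a class of bipartite graphs of large degree; see \cite{senge} for a refinement.
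For the class of all $d$-regular graphs, he left open the effect of adaptivity, of feed-forward within a copy, and of non-Pauli bases.
He observed that geometric entanglement limits the information that a separable measurement extracts from a copy, and proposed this as a route to adaptive lower bounds.
The link between geometric entanglement and local state discrimination goes back to Hayashi et al.\ \cite{hayashi}.
To follow this route, one needs many states of degree $d$ whose geometric entanglement is within about $n/d$ of its maximum.
This quantity has been studied for Haar random states \cite{gfe} and for dense random graph states \cite{ghh}, but we know of no estimate of the required strength for sparse graphs.

In this paper, we prove such an estimate and answer both questions of \cite{ot} up to logarithmic factors in $d$.
For $d\le\sqrt n$, every separable measurement on the $nN$ qubits that learns $d$-regular graph states has
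\begin{align}
N=\Omega\left(d^2\log n/\log^5 d\right).
\end{align}
This covers arbitrary bases, weak measurements, and adaptivity both within and between copies.
For fully adaptive Pauli measurements, we get
\begin{align}
N=\Omega\left(d^2\log n/\log d\right).
\end{align}
We also treat depolarizing noise of strength $p$.
Here the upper bound in \cite{ot} is exponential in $d$, while the converse there is linear in $d$.
We show that the exponential cost is unavoidable when each copy is measured in an adaptively chosen product basis.
For fixed $0<p\le1/2$ and large $d$, the optimal $N$ satisfies
\begin{align}
\frac{c\,d^2\log n}{(1-4p/3)^{2d}\log d}\le N\le\frac{C\,d^2\log n}{(1-4p/3)^{2d}},
\label{eq:noisy-intro}
\end{align}
where $c$ and $C$ are positive absolute constants.

\section{Preliminaries}
Let $G_{n,d}$ be the set of simple $d$-regular graphs on $V=\{1,\dots,n\}$, where $nd$ is even.
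In all converse bounds we assume that
\begin{align}
d_0\le d\le\sqrt n, \label{eq:range}
\end{align}
where $d_0$ is a sufficiently large absolute constant.
For bounded $d$, the converse of \cite{ot} already has the right order.
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.
Logarithms and entropies are natural, $L=\log d$, and $h$ is the binary entropy function.
We write $\wt(x)$ for the Hamming weight and $x\cdot y$ for the inner product modulo 2.
We use the standard estimate
\begin{align}
\binom kj\ge \frac{e^{k h(j/k)}}{k+1}. \label{eq:type}
\end{align}

Let $g$ be a graph on $m$ vertices, with edge set $E(g)$, neighbor sets $N_g(v)$ and induced subgraphs $g[W]$.
Put $N_g[v]=N_g(v)\cup\{v\}$.
The graph state
\begin{align}
|g\>=2^{-m/2}\sum_{z\in\{0,1\}^m}\ \prod_{\{v,v'\}\in E(g)}(-1)^{z_vz_{v'}}\,|z\>
\end{align}
is fixed by each $S_v=X_v\prod_{i\in N_g(v)}Z_i$.
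Writing $S_u=\prod_{v\in u}S_v$ for a vertex set $u$, we have $|g\>\<g|=2^{-m}\sum_uS_u$.
Define
\begin{align}
\Lambda(g)=2^m\max_\phi|\<\phi|g\>|^2,
\end{align}
where $\phi$ ranges over products of single-qubit pure states, and put $\Lambda=1$ if $m=0$.
Then $1\le\Lambda(g)\le2^m$, and the geometric entanglement of $|g\>$ is $m-\log_2\Lambda(g)$.
Define $\Lambda_P$ in the same way using only eigenstates of $X,Y,Z$, and $\Lambda_{XY}$ using only eigenstates of $X,Y$.
Projecting a qubit onto a $Z$ eigenstate deletes its vertex, scales the state by $2^{-1/2}$, and may apply $Z$ to the neighbors.
Hence
\begin{align}
\Lambda_P(g)=\max_W\Lambda_{XY}(g[W]). \label{eq:pauli}
\end{align}

A learner measures $N$ copies of $|g\>$ and outputs a graph $f$, so it is described by a POVM $\{M_f\}$ on $nN$ qubits.
We call the learner \emph{separable} if each $M_f$ is a nonnegative combination of projectors onto products of $nN$ single-qubit states.
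Every protocol of single-qubit operations and classical communication is separable.
We single out two special cases, both of which may be randomized.
A \emph{Pauli learner} measures one qubit at a time in the $X$, $Y$ or $Z$ basis, choosing the next qubit and basis from all earlier outcomes.
Its $M_f$ are nonnegative combinations of projectors onto products of Pauli eigenstates.
A \emph{product-basis learner} measures each copy in a product of arbitrary single-qubit bases, chosen from the outcomes on earlier copies.

\section{Converse bound without noise}
Our goal is to bound $\Lambda(g)$ for most $g\in G_{n,d}$.
Its moments lead to sums over families of binary vectors in which most pairs are orthogonal.
We first bound the entropy of such vectors, then the moments for graphs with independent edges, and finally pass to regular graphs.

\subsection{Nearly orthogonal vectors}
Let $x$ be a random vector in $\{0,1\}^{2k}$, where $k\ge1$.
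Put
\begin{align}
\delta(y)=\Pr[x\cdot y=1],\quad \delta=\E\,\delta(x),\quad \ell=\log(2k+1).
\end{align}
Thus $\delta$ is the probability that two independent copies of $x$ are not orthogonal.
A self-orthogonal code has dimension at most half its length, and Lemma \ref{lem:entropy} gives two robust forms of this fact.
Part (b) uses the Parseval argument familiar from inner product extractors \cite{cg}.
Part (a) remains useful for vectors of low weight, and it is what lets us handle non-Pauli bases.

\begin{lemma}\label{lem:entropy}
(a) Suppose that $w\le\wt(x)\le\min(2w,k)$ always, for some $w\ge1$. Then
\begin{align}
H(x)\le k\,\E\,h\left(\frac{\wt(x)}{2k}\right)+3\ell+4k\ell^2\delta.
\end{align}
(b) For every $x$, we have $H(x)\le k\log2+3+12k\delta$.
\end{lemma}
\begin{proof}
(a) We read $x$ in both directions, and show that most of the cost of a coordinate is paid in only one of them.
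Put $r=2k$.
Let $\eta_j$ be the least error probability of any prediction of $x_j$ from $x_{<j}$.
Define
\begin{align}
J(y)=\{j:\eta_j\le2\delta(y)\},\qquad U=(J(x),\wt(x)).
\end{align}
The sets $J(y)$ are nested, so there are at most $r+1$ of them, and $H(U)\le2\ell$.
Put $a_j=H(x_j|x_{<j},U)$ and $b_j=H(x_j|x_{>j},U)$.
Then $2H(x|U)=\sum_j(a_j+b_j)$, and $a_j\le h(\eta_j)$.

Suppose that $y_{>j}=y'_{>j}$ and $y_j\ne y'_j$.
Then $(y+y')\cdot x$ equals $x_j$ plus a function of $x_{<j}$, and it is nonzero with probability at most $\delta(y)+\delta(y')$.
Hence $\eta_j\le\delta(y)+\delta(y')$, which forces $j\in J(y)\cup J(y')$.
So among the vectors $y$ with $j\notin J(y)$, the bit $y_j$ is a function of $y_{>j}$.
It follows that $x_j$ is determined by $x_{>j}$, $U$ and the indicator of the event $\{x_j=1,\ j\in J(x)\}$.
If $\pi_j$ is the probability of this event, then $b_j\le h(\pi_j)$.
By the definition of $J$,
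\begin{align}
\sum_j\eta_j\pi_j\le2\sum_j\E[x_j\delta(x)]\le4w\delta. \label{eq:etapi}
\end{align}

Now put $\alpha=\wt(x)/r\in[w/r,1/2]$ and
\begin{align}
t_j=\E[-x_j\log\alpha-(1-x_j)\log(1-\alpha)].
\end{align}
Cross entropy is at least entropy, and $\alpha$ is a function of $U$, so $t_j\ge\max(a_j,b_j)$.
Also $t_j\ge\E[-\log(1-\alpha)]\ge w/r$, and $\sum_jt_j=r\,\E h(\alpha)$.

Comparison with a coin of bias $1/(r+1)$ gives $h(s)\le s\ell+1/r$ for all $s\in[0,1]$.
So $a_j'=\max(a_j-1/r,0)$ and $b_j'=\max(b_j-1/r,0)$ satisfy $a'_jb'_j\le\ell^2\eta_j\pi_j$.
Since $(t_j-a'_j)(t_j-b'_j)\ge0$, we get
\begin{align}
a_j+b_j\le\frac2r+t_j+\frac{a'_jb'_j}{t_j}\le\frac2r+t_j+\frac{r\ell^2}{w}\eta_j\pi_j.
\end{align}
Summing over $j$ and using \eqref{eq:etapi} gives $H(x|U)\le1+k\,\E h(\alpha)+4k\ell^2\delta$.
Adding $H(U)\le2\ell$ proves (a), as $\ell\ge1$.

(b) Let $\mu$ be the law of $x$, and let $\tau>0$ be a median of the random variable $\mu(x)$.
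The set $\mathcal B=\{y:\mu(y)\ge\tau\}$ has probability at least $1/2$ and size at most $1/\tau$.
Let $\nu$ be $\mu$ conditioned on $\mu(x)\le\tau$, so that $\nu\le2\mu$ and $\nu\le2\tau$ pointwise.
Every $y$ in $\mathcal A=\{y:\delta(y)\le1/8\}$ satisfies $\sum_z\nu(z)(-1)^{y\cdot z}\ge1/2$.
Parseval's identity gives $|\mathcal A|/4\le2^{2k}\cdot2\tau$, and so $|\mathcal A||\mathcal B|\le2^{2k+3}$.
Moreover $\Pr[x\notin\mathcal A]\le8\delta$.

If $|\mathcal A|\le2^{k+3/2}$, condition on whether $x\in\mathcal A$.
Otherwise $|\mathcal B|\le|\mathcal A|$, and we condition on whether $x$ lies in $\mathcal B$, in $\mathcal A\setminus\mathcal B$, or in neither.
The first two parts then contribute at most $\frac12\log(|\mathcal A||\mathcal B|)$, because $\mu(\mathcal B)\ge1/2$.
In both cases,
\begin{align}
H(x)\le\log3+(k+3/2)\log2+8\delta\cdot2k\log2,
\end{align}
which implies (b).
\end{proof}

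For a family ${\bf x}=(x^1,\dots,x^t)$ of vectors, let $\odd({\bf x})$ be the number of pairs $i<i'$ with $x^i\cdot x^{i'}=1$.
Lemma \ref{lem:sum} turns an entropy bound for one vector into a bound on a sum over families.
It uses the conditioning method of correlation rounding and information-theoretic de Finetti theorems \cite{rt,bh}.

\begin{lemma}\label{lem:sum}
Let $\emptyset\ne\mathcal X\subseteq\{0,1\}^{2k}$, $P:\mathcal X\to(0,1]$, $F\ge0$ and $K\ge1$.
Suppose that every random vector $x$ in $\mathcal X$ satisfies $H(x)+\E\log P(x)\le F+K\delta$.
If $t\ge2$ and $\beta t\ge4K$, then
\begin{align}
\sum_{{\bf x}\in\mathcal X^t}e^{-\beta\,\odd({\bf x})}\prod_{i=1}^tP(x^i)\le e^{tF+6Kk}.
\end{align}
\end{lemma}
\begin{proof}
Call the sum $\Sigma$, and draw ${\bf x}$ with probability proportional to its term.
This law is exchangeable.
With $H_i=H(x^i|x^{<i})$ and $\bar\delta=\Pr[x^1\cdot x^2=1]$, we have
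\begin{align}
\log\Sigma=\sum_{i=1}^t\left(H_i+\E\log P(x^i)\right)-\beta\binom t2\bar\delta. \label{eq:gibbs}
\end{align}
Fix $i<t$.
Given $x^{<i}$, the vectors $x^i$ and $x^{i+1}$ have the same law, and $I(x^i;x^{i+1}|x^{<i})=H_i-H_{i+1}$.
Let $\delta_i$ be the value of $\delta$ for this conditional law.
We use the inequality $D(\mu\|\nu)\ge\E_\mu\psi-\log\E_\nu e^{\psi}$.
Take $\mu$ to be the conditional joint law, $\nu$ the product of its marginals, and $\psi=-1$ on non-orthogonal pairs and $0$ elsewhere.
Since $-\log(1-(1-1/e)\delta_i)\ge\delta_i/2$, averaging over $x^{<i}$ gives
\begin{align}
\E\,\delta_i\le2\bar\delta+2(H_i-H_{i+1}).
\end{align}
By hypothesis, the $i$th summand in \eqref{eq:gibbs} is at most $F+K\E\delta_i$.
Both $H_1$ and the $t$th summand are at most $2k$.
Therefore
\begin{align}
\log\Sigma\le tF+4Kk+2k+(t-1)\bar\delta\,(2K-\beta t/2),
\end{align}
and the last term is not positive.
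\end{proof}

\subsection{Graphs with independent edges}
Let $\mathbb G(m,q)$ be the random graph on $m$ vertices in which each edge appears independently with probability $q$.
High moments of $\Lambda$ are inflated by rare graphs with large independent sets.
We therefore bound the moments of the ratio of $\Lambda(f)$ to
\begin{align}
\Lambda^-(f)=\max_{|R|\le m/2}\Lambda(f[R]).
\end{align}
The use of the symmetric subspace to handle the maximum over product states is standard \cite{harrow}.

\begin{lemma}\label{lem:moments}
Let $f\sim\mathbb G(m,q)$ with $q\le1/2$, and let $k\ge1$ be an integer.

(a) If $qm\ge32k\ell^3$, then
\begin{align}
\E\left[(\Lambda(f)/\Lambda^-(f))^k\right]\le\exp(6\ell m+48k^2\ell^3).
\end{align}

(b) If $qm\ge24k$, then $\E[\Lambda_{XY}(f)^k]\le\exp(5m+72k^2)$.
\end{lemma}
\begin{proof}
Given a vector $x^v\in\{0,1\}^{2k}$ for each vertex $v$, put $\chi_f({\bf x})=\prod_{\{v,v'\}\in E(f)}(-1)^{x^v\cdot x^{v'}}$.
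Independence of the edges gives
\begin{align}
0\le\E\chi_f({\bf x})=(1-2q)^{\odd({\bf x})}\le e^{-2q\,\odd({\bf x})}. \label{eq:sign}
\end{align}

(a) Let $|D_j\>$ be the normalized uniform superposition of the $k$-bit strings of weight $j$.
For ${\bf j}\in\{0,\dots,k\}^m$, let $|D_{\bf j}\>=\bigotimes_v|D_{j_v}\>$, where the $v$th factor sits on the $k$ copies of qubit $v$.
These states are orthonormal, and their span contains $|\phi\>^{\otimes k}$ for every product state $\phi$.
Hence $\Lambda(f)^k\le\sum_{\bf j}A_{\bf j}$, where
\begin{align}
A_{\bf j}=2^{mk}\left|\<D_{\bf j}|\,|f\>^{\otimes k}\right|^2=\sum_{\bf x}\chi_f({\bf x})\prod_v\binom k{j_v}^{-1}. \label{eq:Aj}
\end{align}
Here $x^v$ ranges over the vectors whose two halves both have weight $j_v$.
The operator $S_v^{\otimes k}$ fixes $|f\>^{\otimes k}$, and up to a sign it replaces $j_v$ by $k-j_v$ in $|D_{\bf j}\>$.
So it is enough to bound $A_{\bf j}$ when every $j_v\le k/2$.

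For $s\ge1$, let class $s$ consist of the vertices with $2^{s-1}\le j_v<2^s$.
At most $\log_2k\le2\ell$ classes are nonempty.
Call a class large if it has at least $m/(4\ell)$ vertices.
The union $R$ of the other classes has $|R|\le m/2$, and depends only on ${\bf j}$.

Fix $f$ and the vectors $x^v$ for $v\notin R$.
Collect the factors of \eqref{eq:Aj} that involve a vertex of $R$, and sum them over the vectors indexed by $R$.
The result is a product of two numbers, one for each half of the vectors, of the form
\begin{align}
2^{|R|k/2}\,\<f[R]|^{\otimes k}\,Z'\bigotimes_{v\in R}|D_{j_v}\>, \label{eq:half}
\end{align}
where $Z'$ is a product of Pauli $Z$ operators arising from the edges that leave $R$.
By \eqref{eq:type}, $|D_j\>$ is a scalar of size at most $\sqrt{k+1}$ times the average, over $\varphi\in[0,2\pi]$, of
\begin{align}
e^{-ij\varphi}\left(\sqrt{1-j/k}\,|0\>+e^{i\varphi}\sqrt{j/k}\,|1\>\right)^{\otimes k}.
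\end{align}
As $Z'$ preserves product states, the product of the two numbers \eqref{eq:half} has modulus at most $(k+1)^m\Lambda(f[R])^k$.
It does not depend on the edges with both ends outside $R$.

Now condition on all edges that meet $R$, and average over the remaining edges using \eqref{eq:sign}.
Vertices with $j_v=0$ have $x^v=0$ and contribute a factor of one.
We obtain an upper bound by counting only the odd pairs inside each large class.
We also let the vectors of class $s$ range over the set $\mathcal X_s$ of vectors whose halves have a common weight $j\le k/2$ with $2^{s-1}\le j<2^s$, and give such a vector the value $P=1/\binom kj$.
The bound then factors into one sum of the type in Lemma \ref{lem:sum} for each large class, with $\beta=2q$.

By \eqref{eq:type} and Lemma \ref{lem:entropy}(a) with $w=2^s$, the hypothesis of Lemma \ref{lem:sum} holds with $F=4\ell$ and $K=4k\ell^2$.
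A large class of size $t$ has $\beta t\ge qm/(2\ell)\ge4K$, and in particular $t\ge2$.
Thus
\begin{align}
\E\left[A_{\bf j}/\Lambda(f[R])^k\right]\le(k+1)^m\exp(4\ell m+48k^2\ell^3).
\end{align}
Since $A_{\bf j}\ge0$, we may replace $\Lambda(f[R])$ by $\Lambda^-(f)$.
Summing over the $(k+1)^m$ choices of ${\bf j}$ proves (a).

(b) Let $\phi$ be one of the $4^m$ products of $X$ and $Y$ eigenstates.
Then $2^{mk}|\<\phi|f\>|^{2k}$ is a sum of $\chi_f({\bf x})$ over all ${\bf x}$, with coefficients of modulus $2^{-km}$ that do not depend on $f$.
By Lemma \ref{lem:entropy}(b), we may apply Lemma \ref{lem:sum} with $P=2^{-k}$, $F=3$, $K=12k$ and $\beta=2q$.
With \eqref{eq:sign}, this bounds the expectation by $\exp(3m+72k^2)$.
Summing over $\phi$ proves (b).
\end{proof}

\subsection{Regular graphs}
From now on, $g$ is uniformly distributed on $G_{n,d}$.
We compare its induced subgraphs with $\mathbb G(m,q)$.
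Lemma \ref{lem:compare} rests on the known fact that balancing a degree sequence does not reduce its number of realizations \cite{berger}.
We include the argument because we also need a variant of it.

\begin{lemma}\label{lem:compare}
Let $W\subseteq V$ have size $m\ge2$, and put $M=\binom m2$.
For every graph $f$ on $W$ with $s$ edges,
\begin{align}
\Pr[g[W]=f]\le(e(d+1))^m\Big/\binom Ms. \label{eq:compare}
\end{align}
In particular, $|G_{n,d}|\ge n^{nd/5}$.
\end{lemma}
\begin{proof}
We may assume that $2s\le dm$.
Let ${\bf a}$ be a sequence of nonnegative integers indexed by $W$, with sum $2s$.
Let $n_{\rm in}({\bf a})$ count the graphs on $W$ with degrees ${\bf a}$.
Let $n_{\rm out}({\bf a})$ count the graphs on $V$ that have no edge inside $W$, degree $d-a_v$ at each $v\in W$, and degree $d$ elsewhere.

We claim that neither count decreases when we move one unit from $a_v$ to $a_{v'}$, where $a_v\ge a_{v'}+2$.
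In either count, group the graphs by fixing everything except how the set $Q$ of other vertices adjacent to exactly one of $v,v'$ is divided between $v$ and $v'$.
A nonempty group has $\binom{|Q|}{i}$ members, where $i\ge|Q|/2+1$ is the larger share.
After the move, it has $\binom{|Q|}{i-1}\ge\binom{|Q|}i$ members, which proves the claim.

By symmetry, both counts are therefore maximized by any sequence ${\bf a}^*$ whose entries differ by at most one.
Since $n_{\rm in}({\bf a}^*)n_{\rm out}({\bf a}^*)\le|G_{n,d}|$, we have
\begin{align}
\Pr[g[W]=f]\le\frac{n_{\rm out}({\bf a}^*)}{|G_{n,d}|}\le\frac1{n_{\rm in}({\bf a}^*)}.
\end{align}
There are at most $\binom{(d+1)m}m\le(e(d+1))^m$ sequences, and their values of $n_{\rm in}$ sum to $\binom Ms$.
This proves \eqref{eq:compare}.
Taking $W=V$ gives $|G_{n,d}|\ge((n-1)/d)^{nd/2}(e(d+1))^{-n}$, which is at least $n^{nd/5}$ by \eqref{eq:range}.
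\end{proof}

Put $m_0=\lceil300nL/d\rceil$ and $q_0=d/(32n)$.
For $m\ge m_0$, we have $\binom nm\le(en/m)^m\le d^m$.
Let $\mathcal E$ be the event that every $W$ with $|W|\ge m_0$ spans at least $q_0\binom{|W|}2$ edges of $g$.
We bound its probability by the switching method \cite{mckay}.

\begin{lemma}\label{lem:transfer}
(a) The event $\mathcal E$ fails with probability at most $d^{-m_0}$.

(b) Let $m\ge m_0$.
Suppose that a graph property has probability at most $d^{-4m}$ in $\mathbb G(m,q)$ for every $q\in[q_0,1/2]$.
Then the probability that $\mathcal E$ holds and some $g[W]$ with $|W|=m$ has the property is at most $d^{-m}$.
\end{lemma}
\begin{proof}
(a) By averaging over subsets, it is enough to treat sets of size $m=m_0$.
Fix such a set $W$.
Let $n_s$ count the graphs in $G_{n,d}$ with $s$ edges inside $W$, and put $s^*=dm^2/(32n)$.

Suppose that $s+1\le s^*$.
At least $dm/2$ edges leave $W$.
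Choose an ordered pair $\{v,x\},\{v',x'\}$ of them, with $v,v'\in W$, $v'\notin N_g[v]$ and $x'\notin N_g[x]$.
Replace them by $\{v,v'\}$ and $\{x,x'\}$.
Each first edge excludes at most $2d(d+1)\le dm/4$ second edges, so there are at least $d^2m^2/8$ choices.
Each resulting graph arises in at most $2(s+1)nd$ ways.
Hence $n_s\le n_{s+1}/2$.

So $W$ spans at most $s^*/2$ edges with probability at most $4\cdot2^{-s^*/2}\le d^{-2m}$.
Since $s^*/2\ge q_0\binom m2$, a union bound over $W$ proves (a).

(b) Fix $W$.
On $\mathcal E$, the edge density $q=s/M$ of $g[W]$ satisfies $q_0\le q\le d/(m-1)\le1/2$.
By \eqref{eq:type}, each graph with $s$ edges has probability at least $1/((M+1)\binom Ms)$ in $\mathbb G(m,s/M)$.
Using \eqref{eq:compare} and summing over $s$, the probability for this $W$ is at most
\begin{align}
(M+1)^2(e(d+1))^m d^{-4m}\le d^{-3m}.
\end{align}
A union bound over $W$ proves (b).
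\end{proof}

We can now show that regular graph states are almost maximally entangled.

\begin{theorem}\label{thm:entanglement}
Assume \eqref{eq:range}.
For all but a fraction $e^{-n/d}$ of the graphs $g\in G_{n,d}$,
\begin{align}
\log\Lambda(g)\le\frac{Cn\log^5d}{d},\qquad\log\Lambda_P(g)\le\frac{Cn\log d}{d}. \label{eq:good}
\end{align}
\end{theorem}
\begin{remark}
Both bounds are optimal up to the logarithms.
Every $g\in G_{n,d}$ has an independent set of size at least $n/(d+1)$, so \eqref{eq:pauli} gives $\Lambda(g)\ge\Lambda_P(g)\ge2^{n/(d+1)}$.
\end{remark}
\begin{proof}[Proof of Theorem \ref{thm:entanglement}]
By \eqref{eq:range}, we have $(dm/n)^2\le m$ for all $m\le n$.

Let $m_1=2^{13}nL^3/d$, which exceeds $m_0$.
For $m_1\le m\le n$, take $k=\lfloor m/m_1\rfloor$.
Then $\ell\le2L$, so $32k\ell^3\le q_0m$ and $48k^2\ell^3\le(dm/n)^2\le m$.
For every $q\in[q_0,1/2]$, the expectation in Lemma \ref{lem:moments}(a) is thus at most $d^{13m}$.
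By Markov's inequality, $(\Lambda/\Lambda^-)^k$ exceeds $d^{17m}$ with probability at most $d^{-4m}$.
Now apply Lemma \ref{lem:transfer}(b).
On $\mathcal E$, apart from an event of probability at most $d^{-m}$, every $W$ of size $m$ satisfies
\begin{align}
\log\frac{\Lambda(g[W])}{\Lambda^-(g[W])}\le\frac{17Lm}k\le34Lm_1. \label{eq:halve}
\end{align}
Suppose that this holds for all $m\ge m_1$.
Starting from $V$, at most $\lceil\log_2d\rceil$ applications of \eqref{eq:halve} lead to a set of size less than $m_1$, on which $\Lambda\le2^{m_1}$.
Hence $\log\Lambda(g)\le CL^2m_1$, which is the first bound.

For the second bound, let $m\ge m_0$ and $k=\lfloor q_0m/24\rfloor\ge1$.
Then $72k^2\le m$, so the expectation in Lemma \ref{lem:moments}(b) is at most $e^{6m}\le d^m$.
As before, on $\mathcal E$ and apart from an event of probability at most $d^{-m}$, every $W$ of size $m$ satisfies
\begin{align}
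\log\Lambda_{XY}(g[W])\le5Lm/k\le CnL/d.
\end{align}
Smaller sets have $\Lambda_{XY}\le2^{m_0}$, so \eqref{eq:pauli} gives the second bound.
The total failure probability is at most $d^{-m_0}+2\sum_{m\ge m_0}d^{-m}\le e^{-n/d}$.
\end{proof}

\subsection{The number of copies}
Our main result follows by combining Theorem \ref{thm:entanglement} with the counting argument of \cite{hayashi}.
It also rules out approximate recovery, which \cite{df} considered for nonadaptive learners.

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $d_0$ with the following property.
Let $d_0\le d\le\sqrt n$, and let $g$ be uniform on $G_{n,d}$.
Suppose that a learner receives $N$ copies of $|g\>$, and that either

(a) it is separable and $N\le c\,d^2\log n/\log^5d$, or

(b) it is a Pauli learner and $N\le c\,d^2\log n/\log d$.

\noindent Then the probability that its output differs from $g$ in at most $nd/100$ edges is at most $2e^{-n/d}$.
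\end{theorem}
\begin{proof}
Let $\lambda$ be the upper bound that \eqref{eq:good} gives on $\Lambda$ in case (a), and on $\Lambda_P$ in case (b).
If $c$ is small enough, then $\lambda^N\le n^{nd/10}$.
If $g$ satisfies \eqref{eq:good}, then expanding $M_f$ in product projectors shows that
\begin{align}
\Tr\left(M_f\,|g\>\<g|^{\otimes N}\right)\le\lambda^N2^{-nN}\,\Tr M_f.
\end{align}
Each output $f$ is within $nd/100$ edges of at most $n^{nd/50}$ graphs, and $\sum_f\Tr M_f=2^{nN}$.
By Theorem \ref{thm:entanglement} and Lemma \ref{lem:compare}, the probability in question is at most
\begin{align}
e^{-n/d}+n^{nd/50}\,n^{nd/10}\,n^{-nd/5}\le2e^{-n/d}.
\end{align}
\end{proof}

\section{Learning with noise}
Suppose now that each qubit independently suffers an $X$, $Y$ or $Z$ error, each with probability $p/3$, where $0\le p<3/4$.
This multiplies the expectation of a Pauli operator of weight $w$ by $\theta^w$, where $\theta=1-4p/3$.

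\subsection{Algorithm}
We use the parity tests of \cite{ot}, with bases sampled independently as in \cite[Prop.~7]{df}.
Rather than discarding candidates by majority votes, we add up all the test results.

\medskip
\noindent{\bf Function} ScoreNbs$(N)$\newline
{\bf Input:} $N$ noisy copies of $|g\>$.\newline
{\bf Output:} An estimate of $N_g(v)$ for each $v\in V$.\newline
1. Measure each qubit of each copy independently, in the $X$ basis with probability $1/(d+1)$ and in the $Z$ basis otherwise.\newline
2. For each copy, each $v$ and each $d$-set $\alpha\subseteq V\setminus\{v\}$, record a score. If $v$ was measured in $X$ and all of $\alpha$ in $Z$, the score is the product of these $d+1$ outcomes $\pm1$. Otherwise it is $0$.\newline
3. For each $v$, return a set $\alpha$ with the largest total score.

\subsection{Analysis}
When $\theta^{d+1}\le1/2$, the following bound improves that of \cite{ot} by a factor of order $\log(1/\epsilon)+\log(d\log n)$.

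\begin{theorem}\label{thm:upper}
For every $d\ge1$ and $g\in G_{n,d}$, ScoreNbs is correct with probability at least $1-\epsilon$ if
\begin{align}
N\ge\frac{30(d+1)}{\theta^{2(d+1)}}\left(d\log\frac{en}d+\log\frac n\epsilon\right).
\end{align}
\end{theorem}
\begin{proof}
A score is nonzero with probability $\pi=\frac1{d+1}(\frac d{d+1})^d\ge\frac1{e(d+1)}$.
The expectation of $X_v\prod_{i\in\alpha}Z_i$ in $|g\>$ is $1$ if $\alpha=N_g(v)$, and $0$ otherwise.
The score therefore has mean $\pi\theta^{d+1}$ or $0$ respectively.
It has variance at most $\pi$, and lies within $2$ of its mean.
By Bernstein's inequality, the average of $N$ scores fails to lie strictly on the correct side of $\pi\theta^{d+1}/2$ with probability at most $\exp(-3N\pi\theta^{2(d+1)}/32)$.
A union bound over at most $n(en/d)^d$ pairs $(v,\alpha)$ completes the proof, as $32e/3\le30$.
\end{proof}

\section{Converse bound with noise}
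We now show that Theorem \ref{thm:upper} is within a factor $O(\log d)$ of optimal for product-basis learners at constant error.
Noise suppresses a stabilizer according to its weight, so we first bound these weights.
Let $T(u)$ be the support of $S_u$.
It consists of $u$ and the vertices with an odd number of neighbors in $u$.

\begin{lemma}\label{lem:weights}
There is an absolute constant $c_1>0$ such that, with probability at least $3/4$, every set $u\subseteq V$ of size $j\ge1$ satisfies
\begin{align}
|T(u)|\ge\begin{cases}
(d-18)j&\text{if }j\le\max(1,n/d^3),\\
3dj/4&\text{if }j\le n/(200d),\\
c_1n&\text{if }j>n/(200d).
\end{cases}
\end{align}
\end{lemma}
\begin{proof}
Fix $u$ with $j\le n/20$.
Take the vertices $v\in u$ in turn, and expose the remaining edges at $v$ one at a time in uniformly random order.
This takes between $dj/2$ and $dj$ steps.
At each step, $g$ is uniform among the graphs that contain the exposed edges.

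We claim that the next edge at $v$ leads to any given vertex $x$ with probability at most $2/n$.
Let $\mathcal G_x$ be the set of remaining graphs in which $\{v,x\}$ is an unexposed edge.
Given $g\in\mathcal G_x$, choose an unexposed oriented edge $(y,y')$ with $y\notin N_g[v]$ and $y'\notin N_g[x]$.
There are at least $nd-2dj-2d(d+1)\ge nd/2$ choices.
Replacing $\{v,x\},\{y,y'\}$ by $\{v,y\},\{x,y'\}$ gives a graph $g'\in\mathcal G_y$, and each pair $(g',y)$ arises in at most $d$ ways.
So $|\mathcal G_x|\le(2/n)\sum_y|\mathcal G_y|$, as claimed.

Call a step a collision if it leads to $u$ or to a vertex reached earlier.
This has conditional probability at most $3jd/n$.
If there are at most $Bj$ collisions, then at least $(d-2B)j$ vertices outside $u$ have exactly one neighbor in $u$.
The probability that some set of size $j$ has more collisions is at most
\begin{align}
\left(\frac{en}j\right)^j\left(\frac{3ejd^2}{Bn}\right)^{Bj}, \label{eq:collide}
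\end{align}
provided that the second base is at most one.
For $B=9$ and $j\le n/d^3$, that base is at most $(j/n)^{1/3}$, so \eqref{eq:collide} is at most $(e/d^6)^j$.
For $B=d/8$ and $j\le n/(200d)$, the base is at most $66jd/n\le1/3$, so \eqref{eq:collide} is at most $(66ed\cdot3^{1-d/8})^j$.
Both sums over $j\ge1$ tend to zero as $d$ grows.
Together with $|T(\{v\})|=d+1$, this gives the first two cases.

Now let $n/(200d)<j\le n/20$, so that there are at least $s=\lfloor n/400\rfloor$ steps.
Let $O$ be the current set of vertices outside $u$ that meet an odd number of exposed edges.
Each step changes $|O|$ by at most one.
Call a step bad if it starts with $|O|\le n/20$ and does not increase $|O|$.
Such a step leads to $O\cup u$, so it has conditional probability at most $1/5$.
If $|O|\le s/5$ at the end, then $|O|\le6s/5\le n/20$ during the last $s$ steps, and at least $2s/5$ of them are bad.
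By Hoeffding's inequality and a union bound over the starting step, this has probability at most $nd\,e^{-2s/25}\le e^{-n/6000}$.

Choose $0<c_1\le1/4000$ so that at most $e^{n/12000}$ sets have size at most $c_1n$.
The final $O$ is contained in $T(u)$, so a union bound gives the third case for $j\le c_1n$.
For larger $j$, it follows from $u\subseteq T(u)$.
\end{proof}

\begin{theorem}\label{thm:noisy}
There are absolute constants $c,C_1>0$ with the following property.
Assume \eqref{eq:range}, and let $C_1\log^5d/d\le p\le1/2$.
If a product-basis learner identifies every $g\in G_{n,d}$ from $N$ noisy copies with probability at least $2/3$, then
\begin{align}
N\ge\frac{c\,d^2\log n}{\theta^{2d}\log d}.
\end{align}
\end{theorem}
\begin{proof}
Let $\mathcal G$ be the set of graphs that satisfy \eqref{eq:good} and the conclusion of Lemma \ref{lem:weights}.
Then $|\mathcal G|\ge n^{nd/5}/2$.
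Choose an integer $\kappa$ with $n/d\le\kappa\le CnL/d$ such that $\Lambda_P\le2^\kappa$ on $\mathcal G$.
Note that $\theta\ge1/3$ and $\theta^d\le e^{-C_1L^5}$.

Fix $g\in\mathcal G$ and a product basis.
Qubit $i$ is measured with an observable $\sigma_i=r_i(X)X+r_i(Y)Y+r_i(Z)Z$, where $r_i$ is a real unit vector.
Put $\gamma_T=\<g|\prod_{i\in T}\sigma_i|g\>$.
Let $\mu$ be the distribution of the noisy outcome, and let $\Delta$ be its relative entropy with respect to the uniform distribution.
By Jensen's inequality and Parseval's identity,
\begin{align}
e^\Delta\le2^n\sum_y\mu(y)^2=\sum_{T\subseteq V}\theta^{2|T|}\gamma_T^2. \label{eq:parseval}
\end{align}
The same identity without noise gives $\sum_T\gamma_T^2\le\Lambda(g)$, and $\sum_T\gamma_T^2\le\Lambda_P(g)$ for a Pauli basis.
If $C_1$ is large enough, the sets with $|T|\ge c_1n$ therefore contribute at most
\begin{align}
\Lambda(g)\theta^{2c_1n}\le\theta^{c_1n}\le\theta^{2d} \label{eq:dense}
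\end{align}
to \eqref{eq:parseval}.

Now let $0<|T|<c_1n$.
Write $S_{u,i}$ for the Pauli factor of $S_u$ on qubit $i$, and put $\rho_u=\prod_{i\in T(u)}r_i(S_{u,i})$.
Then $\gamma_T=\sum_{u:T(u)=T}\pm\rho_u$.
The sets $u$ with $T(u)\subseteq T$ form a binary linear code.
By Lemma \ref{lem:weights}, all its words have weight at most $4|T|/(3d)$.
The dimension of a linear code is at most its largest weight, and $|T(u)|\le(d+1)|u|$.
So this code has at most $4^{|u|}$ words whenever $T(u)=T$.
The Cauchy--Schwarz inequality gives
\begin{align}
\gamma_T^2\le\sum_{u:T(u)=T}4^{|u|}\rho_u^2, \label{eq:cs}
\end{align}
and every $u$ in this sum has $1\le|u|\le n/(200d)\le\kappa$.

To bound the sum of $\rho_u^2$, choose a random Pauli basis $b$, with independent entries and $\Pr[b_i=Q]=r_i(Q)^2$.
Then $\rho_u^2$ is the probability that $S_{u,i}=b_i$ for all $i\in T(u)$.
For fixed $b$, the sets $u$ with this property form a linear code.
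Its size is the value of $\sum_T\gamma_T^2$ for the basis $b$, so its dimension is at most $\kappa$.
A codeword is determined by its restriction to an information set.
Hence, for $1\le j\le\kappa$,
\begin{align}
\sum_{|u|=j}\rho_u^2\le\sum_{i\le j}\binom\kappa i\le\left(\frac{e\kappa}j\right)^j. \label{eq:level}
\end{align}

We insert \eqref{eq:cs} and \eqref{eq:level} into \eqref{eq:parseval}, and apply Lemma \ref{lem:weights}.
The sizes $j\le\max(1,n/d^3)$, together with $T=\emptyset$, contribute at most
\begin{align}
\sum_{j\ge0}\frac{(4e\kappa\theta^{2d-36})^j}{j!}=\exp(4e\kappa\theta^{2d-36}).
\end{align}
Each remaining size has $j\ge2$ and $4e\kappa/j\le d^3$.
Since $d^3\theta^{d/2}\le1/2$, these sizes contribute at most
\begin{align}
\sum_{j\ge2}(d^3\theta^{3d/2})^j\le\sum_{j\ge2}(\theta^d/2)^j\le\theta^{2d}.
\end{align}
Together with \eqref{eq:dense}, this shows that
\begin{align}
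\Delta\le4e\kappa\theta^{2d-36}+2\theta^{2d}\le C\theta^{2d}nL/d \label{eq:percopy}
\end{align}
for every $g\in\mathcal G$ and every product basis.

Finally, let $g$ be uniform on $\mathcal G$.
Compare the learner's record with the record it would produce if all outcomes were uniformly random.
Since \eqref{eq:percopy} holds for every basis, the chain rule bounds their relative entropy by $CN\theta^{2d}nL/d$ for each $g$, however the bases are chosen.
This also bounds the mutual information between $g$ and the record.
By Fano's inequality, that information is at least $\frac23\log|\mathcal G|-\log2\ge c\,nd\log n$.
Solving for $N$ proves the theorem.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:noisy} together give \eqref{eq:noisy-intro}.

\section{Discussions}
For $d\le\sqrt n$, no separable learner improves on the algorithm of \cite{ot} by more than a factor $O(\log^5d)$ at constant error.
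The advantage of Bell measurements is therefore a factor $d^{1-o(1)}$, and the large gain from adaptivity on bipartite graphs \cite{df} does not extend to all regular graphs.

We have not removed the logarithmic factors, so a polylogarithmic gain from adaptivity remains possible.
We do not expect the exponent $5$ to be optimal.
For Pauli learners, removing the last logarithm will need more than a bound on $\Lambda_P$, because random regular graphs of large fixed degree have independent sets of order $n\log d/d$ \cite{fl}.
Theorem \ref{thm:noisy} allows adaptivity only between copies, and it would be interesting to extend it to all separable learners.
It also remains open whether adaptive measurements that entangle the qubits of a single copy, as in \cite{bittel}, can reach $O(d\log n)$ copies.

\end{document}
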